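\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,bm,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks[4]
\begin{document}
\def\R{\mathbb{R}}
\def\O{\Omega}
\def\p{\partial}
\def\eps{\epsilon}
\def\argmin{\mathop{\rm argmin}}
\def\tr{\mathop{\rm tr}}
\def\fA{\mathscr{A}}
\def\fB{\mathscr{B}}
\def\cM{\mathcal{M}}
\def\cH{\mathcal{H}}
\def\cE{\mathcal{E}}
\def\cS{\mathcal{S}}
\title[Boundary Regularity under Convex Gradient Constraints]
{Boundary Regularity for an Elliptic Distributed Optimal Control Problem
with Nonsmooth Convex Gradient Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We study the distributed optimal control of the Dirichlet problem on a smooth
bounded domain, with an $L_2$ control cost, a Lipschitz source term and gradient
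constraints that may be active on the boundary. In two and three dimensions we
prove that the optimal state is in $H^3$ up to the boundary under the constraint
$\nabla y\in\mathcal C$, for every closed convex set $\mathcal C$ with the origin
in its interior. The same holds for $\nabla y\leq\bm\Psi$, where
$\bm\Psi\in W^{2,\infty}$ is positive and either is curl free near the boundary
or satisfies a generic transversality condition. For such data this answers a
question of Brenner, Sung and Wollner. The results extend to all dimensions if
the constraints bound the gradient and the desired state is sufficiently
integrable. Three dimensional examples show that the optimal control can be
discontinuous at the boundary, and that $W^{2,\infty}$ cannot be replaced by
$W^{2,p}$ with $p<\infty$.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:Introduction}
Let $\O\subset\R^d$ $(d\geq2)$ be a bounded domain with $C^\infty$ boundary, let
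$\beta>0$, and let
\begin{equation*}
 J(y,u)=\frac12\big(\|y-y_d\|_{L_2(\O)}^2+\beta\|u\|_{L_2(\O)}^2\big).
\end{equation*}
We are concerned with the minimizer $(\bar y,\bar u)$ of $J$ among the pairs
$(y,u)\in H^1_0(\O)\times L_2(\O)$ that satisfy
\begin{alignat}{2}
 -\Delta y&=u+f&\qquad&\text{in $\O$},\label{eq:PDE}\\
 a\cdot\nabla y&\leq\psi_a&\qquad&\text{a.e. in $\O$}\quad\forall\,a\in A.
 \label{eq:Constraint}
\end{alignat}
Here $A\subset\R^d$ is compact and $\psi_a(x)$ is continuous on $\bar\O\times A$.
The standing assumptions are
\begin{gather}
 f\in W^{1,\infty}(\O),\qquad y_d\in L_s(\O)\ \text{ for some $s\geq2$ with $s>d/2$},
 \label{eq:Data}\\
 \sup_{a\in A}\|\psi_a\|_{W^{2,\infty}(\O)}<\infty,\qquad
 \psi_a\geq\psi_*>0,\label{eq:psi}\\
 \text{$d\leq3$, or $0$ is an interior point of the convex hull of $A$.}
 \label{eq:Dimension}
\end{gather}
Under the second alternative in \eqref{eq:Dimension}, the constraints bound
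$|\nabla y|$.

The main examples of \eqref{eq:Constraint} are
\begin{equation}\label{eq:Examples}
 \nabla y\in\mathcal C,\qquad \nabla y\leq\bm\Psi\qquad\text{and}\qquad
 |\nabla y|\leq\psi.
\end{equation}
In the first one $\mathcal C$ is any closed convex set with the origin in its
interior, $A$ is its polar set and $\psi_a=1$. In the second one $A$ is the
standard basis, and in the third one $A$ is the unit sphere.

\begin{remark}\rm
Optimality conditions and error estimates for problems with gradient constraints
were developed in \cite{CF,DGH,GH,OW,Wollner}. The usual setting has control
bounds or an $L_r$ cost with $r>d$, which on a smooth domain makes the gradient
of the state continuous. Fractional Sobolev regularity of the control, of order
less than one, was obtained in \cite{OW}. For $d=1$, Brenner, Sung and Wollner
\cite{BSW1,BSW2} showed that $\bar y\in H^3$ if $f\in H^1$ and $\psi\in H^2$.
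In \cite[Section~5]{BSW2} they asked whether this extends to the constraint
$\nabla y\leq\bm\Psi$ for $d=2,3$, where $\nabla\bar y$ solves an obstacle
problem for the vector Laplacian in the class of curl free fields.
\end{remark}

Let $V=H^2(\O)\cap H^1_0(\O)$ and let $K$ be the set of $y\in V$ that satisfy
\eqref{eq:Constraint}. After eliminating the control, we see that the problem
has exactly one solution. It is determined by $\bar u=-(\Delta\bar y+f)$ and the
fourth order variational inequality
\begin{equation}\label{eq:VI}
 \bar y\in K,\qquad \ell(y-\bar y)\geq0\qquad\forall\,y\in K,
\end{equation}
where
\begin{equation*}
 \ell(\phi)=\int_\O(-\bar u\,\Delta\phi+F\phi)\,dx
 \quad\text{and}\quad F=(\bar y-y_d)/\beta.
\end{equation*}

We denote by $\rho$ the signed distance to $\p\O$, positive in $\O$. Thus
$\nu=\nabla\rho$ is the \emph{inward} unit normal near $\p\O$. Our purpose is to
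prove the following result.

\begin{theorem}\label{thm:Main}
Assume \eqref{eq:Data}--\eqref{eq:Dimension}. Then
$\bar u\in L_\infty(\O)\cap H^1_{\rm loc}(\O)$. Moreover
\begin{equation*}
 (\bar y,\bar u)\in H^3(\O)\times H^1(\O)
\end{equation*}
in each of the following cases.
\begin{enumerate}
\item[(i)] There is a neighborhood of $\p\O$ in which
 $a\cdot\nabla\psi_b=b\cdot\nabla\psi_a$ for all $a,b\in A$.
\item[(ii)] The set $A$ is finite and, for distinct $a,b\in A$, the function
 $g_{ab}=(\psi_ba-\psi_ab)\cdot\nu$ and its tangential gradient have no common
 zero on the part of $\p\O$ where $(a\cdot\nu)(b\cdot\nu)>0$.
\item[(iii)] The constraint is $|\nabla y|\leq\psi$.
\end{enumerate}
\end{theorem}

\begin{remark}\rm
Case (i) contains the first constraint in \eqref{eq:Examples}, with no smoothness
or strict convexity of $\mathcal C$ and no convexity of $\O$. It contains the
second one if ${\rm curl}\,\bm\Psi=0$ near $\p\O$. Case (ii) is generic: for
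finitely many smooth positive $\psi_a$, it holds for the bounds
$\lambda_a\psi_a$ for almost all positive constants $\lambda_a$. This follows
from Sard's theorem applied to $\psi_a(b\cdot\nu)/(\psi_b(a\cdot\nu))$.

In cases (i) and (ii) the positivity in \eqref{eq:psi} can be replaced by the
existence of a strictly feasible $y_0\in C^\infty(\bar\O)\cap V$. Indeed both
conditions are invariant under the substitution $y\mapsto y-y_0$.
\end{remark}

\begin{remark}\rm
For constraints on the state itself, interior $H^3$ regularity goes back to
Frehse \cite{Frehse}, and the optimal control is in $H^1_0\cap L_\infty$ for
suitable data \cite{CMV}. In the setting of \cite{CMV} the active set stays away
from $\p\O$. Here it can reach $\p\O$, and the control need not vanish there.
For example, on the unit ball with $|\nabla y|\leq1$, a constant $f>d$ and
$y_d=(1-|x|^2)/2$, we have $\bar y=y_d$ and $\bar u=d-f$. A Signorini problem for
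$\p\bar y/\p\nu$ is thus coupled to the constraint in the interior. Since the
multiplier is only a measure, the equation does not give the last normal
derivative in terms of the tangential ones. This is the main difficulty.
\end{remark}

We proceed in three steps. In Section~\ref{sec:Bounded} we bound the control by
truncating $\Delta y$ through a second order obstacle problem. Interior and
tangential derivatives are estimated in Section~\ref{sec:Tangential}. In
Section~\ref{sec:Normal} we show that, on the active set, $\Delta\bar y$ is a
Lipschitz function of quantities that are already under control. We then recover
the normal derivative by a test function built from averages along normal lines.
Section~\ref{sec:Examples} contains two examples, and
Section~\ref{sec:Conclusions} lists what remains open.

Throughout, $C$ and $c$ are positive constants that may depend on the data but
not on the approximation parameters. We write $\|\cdot\|$ for the $L_2$ norm and
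$v^\pm=\max(\pm v,0)$.

\section{A Bound for the Optimal Control}\label{sec:Bounded}
Let $P\in V$ solve $-\Delta P=F$ and let $\theta=P-f$. Then
$\ell(\phi)=\int_\O(\Delta\bar y-\theta)\Delta\phi\,dx$, and hence
\begin{equation}\label{eq:Projection}
 \bar y=\argmin_{y\in K}\|\Delta y-\theta\|.
\end{equation}
By \eqref{eq:Data} and \eqref{eq:Dimension} we have $\theta\in W^{1,q}(\O)$ for
some $q>d$. We take $q=6$ if $d\leq3$.

\subsection{An Auxiliary Obstacle Problem}
Fix $\lambda>0$ such that $\Delta\psi_a\leq\lambda\psi_a$ for all $a\in A$.
Given $y\in V$ and $k\in\R$, put $g=\Delta y-\lambda y$ and let $z_k$ minimize
\begin{equation*}
 \int_\O\Big[\frac12\big(|\nabla z|^2+\lambda z^2\big)-(g-k)z\Big]dx
\end{equation*}
over the nonnegative $z\in H^1_0(\O)$. Let $\O_k=\{z_k>0\}$. The classical theory
\cite{BS,KS} gives $z_k\in V$ and
\begin{equation}\label{eq:Obstacle}
 -\Delta z_k+\lambda z_k=(g-k)1_{\O_k}\geq g-k.
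\end{equation}
It also shows that $z_k$ lies below every nonnegative $z\in H^1(\O)$ with
$-\Delta z+\lambda z\geq g-k$. In particular $\O_k$ decreases as $k$ increases.

The map $y\mapsto y+z_k$ is a form of partial balayage \cite{GS}. We show that
it preserves the constraints, by an argument in the spirit of those used for
elastic-plastic torsion in \cite{BS,BSi}.

\begin{lemma}\label{lem:Truncation}
There is a constant $C_*$ with the following property. If $y\in K$,
$|\nabla y|\leq S$ with $S\geq1$, and $k\geq C_*S^3$, then $\tilde y=y+z_k$
belongs to $K$ and $|\nabla\tilde y|\leq S$.
\end{lemma}
\begin{proof}
Let $x_0\in\p\O$ and $\nu=\nu(x_0)$. Let $\sigma$ be the largest number in
$(0,S]$ such that $\sigma\,a\cdot\nu\leq\psi_a(x_0)$ for all $a\in A$. We claim
that
\begin{equation}\label{eq:Barrier}
 y(x)\leq w(x):=\sigma\,\nu\cdot(x-x_0)+CS^3|x-x_0|^2\qquad\forall\,x\in\bar\O.
\end{equation}
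Extend $y$ by zero. Then $|y|\leq S|\rho|$ and
$|\rho(x)-\nu\cdot(x-x_0)|\leq C|x-x_0|^2$ on $\R^d$. This gives
\eqref{eq:Barrier} if $\sigma=S$ or $\nu\cdot(x-x_0)<0$.

Otherwise $\sigma\,a\cdot\nu=\psi_a(x_0)$ for some $a\in A$, so that
$a\cdot\nu\geq\psi_*/S$. Put $r=|x-x_0|$,
$\tau=\nu\cdot(x-x_0)/(a\cdot\nu)\geq0$ and $x_*=x-\tau a$. The point $x_*$ lies
on the tangent plane at $x_0$ and $\tau+|x_*-x_0|\leq CSr$. Hence
$|y(x_*)|\leq CS^3r^2$. Integrating the constraint from $x_*$ to $x$, we find
$y(x)\leq y(x_*)+\tau(\psi_a(x_0)+CSr)$, which proves \eqref{eq:Barrier}.

Since $w\geq y\geq-CS$, we have $\Delta w-\lambda w\leq C_*S^3\leq k$ for a
suitable $C_*$. Therefore $z_k\leq w-y$, and
$\p_\nu y\leq\p_\nu\tilde y\leq\sigma$ at almost every $x_0\in\p\O$. Thus
$\nabla\tilde y(x_0)$ lies on the segment between $\nabla y(x_0)$ and
$\sigma\nu$.

Now let either $a\in A$ and $\psi=\psi_a$, or $|a|=1$ and $\psi=S$. We have just
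shown that $v=(a\cdot\nabla\tilde y-\psi)^+$ belongs to $H^1_0(\O)$. Almost
everywhere outside $\O_k$ we have $\nabla z_k=0$, hence $v=0$ and $\nabla v=0$.
On $\O_k$ we have $\Delta\tilde y=k+\lambda\tilde y$. It follows that
\begin{equation*}
 \int_\O\nabla(a\cdot\nabla\tilde y)\cdot\nabla v\,dx
 =\int_\O\Delta\tilde y\,(a\cdot\nabla v)\,dx
 =-\lambda\int_\O(a\cdot\nabla\tilde y)\,v\,dx.
\end{equation*}
Because $\Delta\psi\leq\lambda\psi$, we obtain
$\|\nabla v\|^2+\lambda\|v\|^2\leq0$.
\end{proof}

\subsection{Boundedness}
\begin{lemma}\label{lem:Density}
The Lipschitz functions in $K$ are dense in $K$ for the $H^2$ norm.
\end{lemma}
\begin{proof}
By \eqref{eq:Dimension} we may assume $d\leq3$. Let $y\in K$. In a chart where
$\O=\{x_d>\gamma(x')\}$, put
$T_\xi x=(x'+\xi,\,x_d+\gamma(x'+\xi)-\gamma(x'))$ and
$y_\eps=\int\varrho_\eps(\xi)\,y\circ T_\xi\,d\xi$, where $\varrho_\eps$ is a
mollifier on $\R^{d-1}$. The traces of $\nabla y$ on the vertical translates of
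the graph are bounded in $L_4$. Hence
$\int\varrho_\eps|\nabla y|\circ T_\xi\,d\xi\leq C\eps^{-1/2}$. Since
$DT_\xi=I+O(\eps)$, the function $y_\eps$ is Lipschitz and
$a\cdot\nabla y_\eps\leq\psi_a+C\eps^{1/2}$. It also vanishes on $\p\O$. In the
interior we use ordinary mollification.

These local approximations converge to $y$ in $H^2$ and therefore uniformly. A
partition of unity combines them into a function that violates
\eqref{eq:Constraint} by $o(1)$. By \eqref{eq:psi}, multiplication by a factor
$1-o(1)$ puts it in $K$.
\end{proof}

\begin{theorem}\label{thm:Bounded}
We have $\bar u\in L_\infty(\O)$. Consequently $\bar y\in W^{2,p}(\O)$ for all
$p<\infty$, and $\bar y\in C^1(\bar\O)$.
\end{theorem}
\begin{proof}
Let $y_n$ minimize $\|\Delta y-\theta\|$ over $\{y\in K:|\nabla y|\leq n\}$, and
let $S_n=\max(1,\|\nabla y_n\|_{L_\infty})$. By \eqref{eq:Projection} and
Lemma~\ref{lem:Density}, $y_n\to\bar y$ in $H^2(\O)$. By \eqref{eq:Dimension},
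the sequence is bounded in $W^{1,q}(\O)$.

Take $y=y_n$ and $k\geq k_0=C_*S_n^3+\|f\|_{L_\infty}$. By
Lemma~\ref{lem:Truncation}, $\tilde y$ is a competitor for $y_n$, so that
$\int_\O(\Delta y_n-\theta)\Delta z_k\,dx\geq0$. Since $\Delta z_k=0$ a.e.
outside $\O_k$, we have
\begin{align*}
 \|\Delta z_k\|^2&\leq\int_\O(k+\lambda\tilde y-\theta)\Delta z_k\,dx\\
 &=-\int_{\p\O}(k+f)\p_\nu z_k\,dS-\lambda\|\nabla z_k\|^2
 +\int_{\O_k}\nabla(\theta-\lambda y_n)\cdot\nabla z_k\,dx.
\end{align*}
The first two terms are nonpositive. The inequalities of H\"older and Sobolev
then give $\|\Delta z_k\|\leq C|\O_k|^\alpha$, where $\alpha=\frac23$ if $d\leq3$
and $\alpha=\frac12+\frac1d-\frac1q$ otherwise. In both cases $2\alpha>1$.

Let $m>k$. Integration of \eqref{eq:Obstacle} shows that
$\int_{\O_m}(g-m)\,dx\geq0$. Since $\O_m\subset\O_k$, we get
\begin{equation*}
 (m-k)|\O_m|\leq\int_{\O_m}(g-k)\,dx
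 \leq|\O_m|^{\frac12}\|-\Delta z_k+\lambda z_k\|
 \leq C|\O_m|^{\frac12}|\O_k|^\alpha.
\end{equation*}
Thus $|\O_m|\leq C(m-k)^{-2}|\O_k|^{2\alpha}$. Stampacchia's iteration lemma
\cite[Chapter~II, Lemma~B.1]{KS} yields $|\O_{k_0+C}|=0$, and so $g\leq k_0+C$.
The same argument applies after changing the signs of $y$, $\theta$ and the
vectors $a$. Therefore
\begin{equation}\label{eq:Cubic}
 \|\Delta y_n\|_{L_\infty}\leq CS_n^3.
\end{equation}

It remains to bound $S_n$, and this is only needed for $d\leq3$. The gradient of
the Green function is bounded by $C|x-\xi|^{1-d}$. Splitting the integral at
$|x-\xi|=r$, we have
\begin{equation*}
 \int_\O\frac{|w(\xi)|}{|x-\xi|^{d-1}}\,d\xi
 \leq C\inf_{r>0}\big(r\|w\|_{L_\infty}+r^{-\frac12}\|w\|\big)
 \leq C\|w\|_{L_\infty}^{\frac13}\|w\|^{\frac23}.
\end{equation*}
With $w_n=1_{\{|\Delta y_n|>L\}}\Delta y_n$, this and \eqref{eq:Cubic} give
$S_n\leq C(1+L)+CS_n\|w_n\|^{2/3}$. Since $\Delta y_n$ converges in $L_2(\O)$, we
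can choose $L$ so that $C\|w_n\|^{2/3}\leq\frac12$ for all $n$.
\end{proof}

\subsection{The Karush-Kuhn-Tucker Conditions}
We can now define the compact set of active pairs
\begin{equation*}
 \fB=\{(x,a)\in\bar\O\times A:\ a\cdot\nabla\bar y(x)=\psi_a(x)\}.
\end{equation*}
The active set $\fA$ is its projection onto $\bar\O$.

Suppose that $\phi\in V\cap C^1(\bar\O)$ and $a\cdot\nabla\phi(x)\leq0$ on $\fB$.
For every $\eps>0$ we have $\bar y+\tau(\phi-\eps\bar y)\in K$ for small
$\tau>0$, and hence $\ell(\phi)\geq0$. Thus $-\ell$ induces a positive functional
on a subspace of $C(\fB)$ that contains the strictly positive function
$a\cdot\nabla\bar y$. By the theorems of Hahn-Banach and Riesz, there is a finite
nonnegative measure $\mu$ on $\fB$ such that
\begin{equation}\label{eq:KKT}
 \ell(\phi)+\int_\fB a\cdot\nabla\phi\,d\mu=0
 \qquad\forall\,\phi\in V\cap C^1(\bar\O).
\end{equation}

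The tangential part of $\nabla\bar y$ vanishes on $\p\O$. By \eqref{eq:psi}
there is therefore a collar $\O_*$ of $\p\O$, in which $\rho$ is smooth, such
that
\begin{equation}\label{eq:Oblique}
 |a\cdot\nu(x)|\geq c\qquad\text{if $(x,a)\in\fB$ and $x\in\bar\O_*$.}
\end{equation}

\section{Interior and Tangential Derivatives}\label{sec:Tangential}
Conditions (i)--(iii) are not used in this section.

\subsection{An Interior Estimate}
We adapt the difference quotient method of \cite{Frehse}.

\begin{lemma}\label{lem:Interior}
We have $\bar u\in H^1_{\rm loc}(\O)$ and
\begin{equation}\label{eq:Weighted}
 \int_\O\rho\,|\nabla\bar u|^2dx<\infty.
\end{equation}
Moreover, for all nonnegative $\zeta\in C^1_c(\O)$,
\begin{align}
 \int_\O\nabla\bar u\cdot\nabla(\zeta\bar u)\,dx
 &\leq C\|\zeta\|_{L_\infty}+C\int_\fB|a\cdot\nabla\zeta|\,d\mu,\label{eq:Energy}\\
 \int_\O\nabla\bar u\cdot\nabla(\zeta\bar u^+)\,dx
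 &\leq C\|\zeta\|_{L_\infty}+C\int_\fB(a\cdot\nabla\zeta)^-d\mu.\label{eq:EnergyPlus}
\end{align}
\end{lemma}
\begin{proof}
Let $\delta_\xi v=v(\cdot+\xi)-v$, and let $dm_h$ be the normalized Lebesgue
measure on $\{|\xi|<h\}$. On $\{\rho>h\}$ define
\begin{equation*}
 w_h=\frac{2(d+2)}{h^2}\int\delta_\xi\bar y\,dm_h
 =-\frac{d+2}{h^2}\int\delta_{-\xi}\delta_\xi\bar y\,dm_h.
\end{equation*}
By the mean value formula, $w_h$ is the convolution of $\Delta\bar y$ with a
nonnegative approximate identity. Hence $|w_h|\leq C$. On $\fB$ we have
$a\cdot\nabla\delta_\xi\bar y\leq\delta_\xi\psi_a$, so that
\begin{equation}\label{eq:Monotone}
 a\cdot\nabla w_h\leq C\qquad\text{on $\fB$}.
\end{equation}
For a fixed nonnegative $\eta\in C_c^\infty(\O)$ and small $h$, it follows from
\eqref{eq:KKT} that $\int_\O\bar u\,\Delta(\eta^2w_h)\,dx\leq C$.

Let $I_h=h^{-2}\int\|\eta\,\delta_\xi\bar u\|^2dm_h$. Since $\bar u$ is bounded,
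$\delta_\xi\Delta\bar y=-\delta_\xi\bar u+O(h)$ and
$|\delta_\xi\eta^2|\leq C(h\eta+h^2)$, we have
\begin{align*}
 \int_\O\eta^2\bar u\,\Delta w_h\,dx
 &=-\frac{d+2}{h^2}\iint\delta_\xi(\eta^2\bar u)\,\delta_\xi\Delta\bar y\,dx\,dm_h
 \geq I_h-C,\\
 \Big|\int_\O\bar u\,\nabla\eta^2\cdot\nabla w_h\,dx\Big|
 &\leq\frac C{h^2}\int\|\delta_\xi(\bar u\nabla\eta^2)\|\,
 \|\delta_\xi\nabla\bar y\|\,dm_h\leq C(I_h^{1/2}+1),
\end{align*}
where the norms are taken near the support of $\eta$. The remaining term
$\int_\O\bar u\,w_h\Delta\eta^2dx$ is bounded. Thus $I_h\leq C$, and so
$\bar u\in H^1_{\rm loc}(\O)$. Now \eqref{eq:KKT} gives
\begin{equation}\label{eq:WeakKKT}
 \int_\O(\nabla\bar u\cdot\nabla\phi+F\phi)\,dx=-\int_\fB a\cdot\nabla\phi\,d\mu
 \qquad\forall\,\phi\in C^1_c(\O).
\end{equation}

Let $u_h=-w_h-f_h$, where $f_h$ is a mollification of $f$. These functions are
uniformly bounded, they converge to $\bar u$ in $H^1_{\rm loc}(\O)$, and
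$a\cdot\nabla u_h\geq-C$ on $\fB$ by \eqref{eq:Monotone}. The choice
$\phi=\zeta u_h$ yields \eqref{eq:Energy}. For \eqref{eq:EnergyPlus} we take
$\phi=\zeta G(u_h)$, where $G$ is a smooth nonnegative approximation of the
positive part with $0\leq G'\leq1$.

Finally, let $\rho_0\in V$ solve $-\Delta\rho_0=1$, so that $\rho_0\geq c\rho$.
Take $\zeta=G(\rho_0)$, where now $G$ is smooth and convex, vanishes near $0$ and
satisfies $0\leq G'\leq1$. Then $\Delta\zeta\geq-1$ and
$\int_\O\Delta\zeta\,dx=0$, whence $\|\Delta\zeta\|_{L_1}\leq2|\O|$. By
\eqref{eq:Energy},
\begin{equation*}
 \int_\O\zeta|\nabla\bar u|^2dx\leq C+\frac12\int_\O\bar u^2\Delta\zeta\,dx\leq C.
\end{equation*}
We obtain \eqref{eq:Weighted} as $G$ tends to the identity on $[0,\infty)$.
\end{proof}

\subsection{The Mean Hessian on the Active Set}
Let $0\leq\chi_*\leq1$ be a smooth cutoff function supported in the collar and
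equal to $1$ near $\p\O$. For $e\in\R^d$ the field
\begin{equation*}
 X_e=e-\chi_*(e\cdot\nu)\nu
\end{equation*}
is tangent to $\p\O$. Integrals in $de$ refer to the normalized measure on the
unit sphere.

For $x\in\bar\O$ and small $h$, let $B=B(x,h)$ be the mean of $D^2\bar y$ over
$\{\xi\in\O:|\xi-x|<h\}$. Since $\Delta\bar y$ is bounded, $D^2\bar y$ is the
restriction to $\O$ of a function of bounded mean oscillation \cite{CDS}. The
inequalities of John-Nirenberg and Morrey give
\begin{equation}\label{eq:Taylor}
 |\nabla\bar y(\xi)-\nabla\bar y(x)-B(\xi-x)|\leq Ch
 \qquad\text{if $\xi\in\bar\O$ and $|\xi-x|\leq3h$}.
\end{equation}
We also have $|\tr B|\leq C$, and $h|B|\leq C$ because $D^2\bar y\in L_d(\O)$.

\begin{lemma}\label{lem:Indefinite}
For $x\in\fA$ and for both choices of the sign,
\begin{equation*}
 \int\big(X_e(x)\cdot BX_e(x)\big)^\pm de\geq c|B|-C.
\end{equation*}
\end{lemma}
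\begin{proof}
Let $(x,a)\in\fB$. The function $a\cdot\nabla\bar y-\psi_a$ has a maximum at $x$.
Hence $Ba\cdot(\xi-x)\leq Ch$ for the points $\xi$ in \eqref{eq:Taylor}.

Suppose first that $\rho(x)\leq h$, and let $\tau,\tau'$ be unit vectors
orthogonal to $\nu(x)$. The points $x\pm h\tau$ are within $O(h^2)$ of $\bar\O$,
so that $|Ba\cdot\tau|\leq C$. At boundary points within $3h$ of $x$ we have
$\tau\cdot\nabla\bar y=O(h)$. Applying \eqref{eq:Taylor} at two such points that
differ by $h\tau'+O(h^2)$, we get $|\tau\cdot B\tau'|\leq C$. Together with
\eqref{eq:Oblique} and the bound on the trace, this gives $|B|\leq C$, and the
assertion follows.

If $\rho(x)>h$, then $|Ba|\leq C$. As $|a|\geq c$ on $\fB$, we can change $B$ by
a bounded symmetric matrix so that $Ba=0$ and $\tr B=0$. A nonzero symmetric
matrix with these properties is indefinite. By \eqref{eq:Oblique}, the vector $a$
and the range of $e\mapsto X_e(x)$ span $\R^d$. Therefore
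$e\mapsto X_e\cdot BX_e$ takes both signs. The conclusion follows from
homogeneity and the compactness of the set of such triples $(x,a,B)$ with
$|B|=1$.
\end{proof}

\subsection{Tangential Regularity}
Differences along $X_e$ violate the constraints by an amount that involves $|B|$.
We compensate for this by a nonlinear test function based on
Lemma~\ref{lem:Indefinite}.

\begin{theorem}\label{thm:Tangential}
We have $X_e\cdot\nabla\bar y\in V$ for all $e\in\R^d$. Moreover, if
\begin{equation*}
 Y_e=X_e\cdot\nabla(X_e\cdot\nabla\bar y)\quad\text{and}\quad
 E=\max_{|e|=1}|Y_e|,
\end{equation*}
then $E\in H^1_0(\O)$ and
\begin{equation}\label{eq:LargeE}
 \int_{\{E>\eps\}}|\nabla\bar u|^2dx<\infty\qquad\forall\,\eps>0.
\end{equation}
\end{theorem}
\begin{proof}
Let $|e|=1$ and let $T_h$ be the flow of $X_e$ on $\bar\O$. Put
\begin{equation*}
 v_\pm=\bar y\circ T_{\pm h}-\bar y,\qquad Y=Y_{e,h}=h^{-2}(v_++v_-),\qquad
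 n_e=h^{-1}\|v_+\|_{H^2(\O)}.
\end{equation*}
A change of variables shows that $h\mapsto\|\Delta(\bar y\circ T_h)\|^2$ is
smooth, uniformly in $e$. Its second difference at $0$ is therefore $O(h^2)$,
that is,
\begin{equation*}
 2h^2\int_\O\Delta\bar y\,\Delta Y\,dx+\|\Delta v_+\|^2+\|\Delta v_-\|^2=O(h^2).
\end{equation*}
From $h^2Y=v_+-v_+\circ T_{-h}$ we obtain $\|Y\|_{H^1}\leq Cn_e$. After moving
the difference onto $f$, we also obtain $|\int_\O f\Delta Y\,dx|\leq Cn_e$. Hence
\begin{equation}\label{eq:ellY}
 \ell(Y)\leq C-c\,n_e^2.
\end{equation}

Let $(x,a)\in\fB$ and $p_\pm=\nabla\bar y(T_{\pm h}x)$. Since
$DT_{\pm h}=I\pm hDX_e+O(h^2)$,
\begin{equation*}
 h^2a\cdot\nabla Y(x)=a\cdot\big(p_++p_--2\nabla\bar y(x)\big)
 +h(DX_e\,a)\cdot(p_+-p_-)+O(h^2).
\end{equation*}
The first term on the right is at most
$\psi_a(T_hx)+\psi_a(T_{-h}x)-2\psi_a(x)\leq Ch^2$. We apply \eqref{eq:Taylor} to
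the second term, and also to
\begin{equation*}
 h^2Y(x)=\int_0^h\big[(X_e\cdot\nabla\bar y)(T_\tau x)
 -(X_e\cdot\nabla\bar y)(T_{-\tau}x)\big]d\tau.
\end{equation*}
The result is
\begin{equation}\label{eq:Pointwise}
 a\cdot\nabla Y\leq C(1+|B|)\quad\text{and}\quad Y=X_e\cdot BX_e+O(1)
 \qquad\text{on $\fB$}.
\end{equation}

Our test function is
\begin{equation*}
 \phi=\int\Gamma(\bar y,Y_{e,h})\,de,\quad\text{where}\quad
 \Gamma(y,Y)=Y\cosh\Lambda y-\sqrt{1+Y^2}\,\sinh\Lambda y
\end{equation*}
and $\Lambda>0$. It belongs to $V\cap C^1(\bar\O)$. We have
\begin{equation*}
 0<\Gamma_Y\leq\exp(\Lambda|y|),\qquad
 \Gamma_y\leq-\Lambda\big(Y^+\exp(-\Lambda y)+Y^-\exp(\Lambda y)\big).
\end{equation*}
Since $a\cdot\nabla\bar y\geq\psi_*$ on $\fB$, Lemma~\ref{lem:Indefinite} and
\eqref{eq:Pointwise} imply
\begin{equation*}
 a\cdot\nabla\phi\leq\exp(\Lambda|\bar y|)
 \big[C(1+|B|)-\Lambda\psi_*(c|B|-C)\big]\qquad\text{on $\fB$}.
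\end{equation*}
We fix $\Lambda$, independently of $h$, so that the right-hand side is at most
$C-|B|$. Then \eqref{eq:KKT} gives $\ell(\phi)\geq\int_\fB|B|\,d\mu-C$.

On the other hand $\phi_e=\Gamma(\bar y,Y)-Y+\sinh\Lambda\bar y$ satisfies
$|\nabla\phi_e|\leq C(\rho|\nabla Y|+|Y|)$ and belongs to $H^2_0(\O)$. By
\eqref{eq:Weighted} and Hardy's inequality,
\begin{equation*}
 |\ell(\phi_e)|\leq C\big(1+\|\rho\nabla\bar u\|\big)\|\rho^{-1}\nabla\phi_e\|
 \leq Cn_e.
\end{equation*}
Combining these estimates with \eqref{eq:ellY}, we arrive at
\begin{equation}\label{eq:TangentialBound}
 \int n_e^2\,de+\int_\fB|B|\,d\mu\leq C.
\end{equation}
By Fatou's lemma, $X_e\cdot\nabla\bar y\in V$ for almost every $e$, and hence for
all $e$ by linearity. Thus $Y_e$ is a quadratic form in $e$ with coefficients in
$H^1_0(\O)$, and $E\in H^1_0(\O)$.

By \eqref{eq:KKT} and \eqref{eq:ellY} we have
$\int_\fB a\cdot\nabla Y\,d\mu\geq-C$. In view of \eqref{eq:Pointwise} and
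\eqref{eq:TangentialBound}, this implies $\int_\fB|a\cdot\nabla Y|\,d\mu\leq C$.
Let $\varphi:\R\to[0,1]$ be smooth, equal to $0$ near $0$ and to $1$ outside
$(-\eps/2,\eps/2)$. The function $\zeta=\varphi(Y)^2$ is admissible in
\eqref{eq:Energy}, and Young's inequality gives
\begin{equation*}
 \int_\O\varphi(Y_{e,h})^2|\nabla\bar u|^2dx\leq C(1+n_e^2).
\end{equation*}
We integrate in $e$, use $Y_{e,h}\to Y_e$ in $L_2(\O)$ as $h\to0$, and apply
Fatou's lemma. Since $\int\varphi(Y_e)^2de\geq c$ where $E>\eps$, we obtain
\eqref{eq:LargeE}.
\end{proof}

\section{The Normal Derivative}\label{sec:Normal}
By elliptic regularity, Theorem~\ref{thm:Main} will follow once we show that
$\bar u$ is in $H^1$ near each $x_0\in\p\O$. If $x_0\notin\fA$, then
\eqref{eq:KKT} is locally the very weak form of the Dirichlet problem
$\Delta\bar u=F$, $\bar u|_{\p\O}=0$. In that case $\bar u$ is in $H^2$ near
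$x_0$ and has zero trace there.

Let $x_0\in\fA$. After changing the signs of $y$, $u$, $f$, $y_d$ and the vectors
$a$ if necessary, we may assume $\p_\nu\bar y(x_0)>0$. We use normal coordinates
$(x',t)$, with $t=\rho$, in a small cylinder $Q=Q'\times(0,t_0)$ at $x_0$, which
will be shrunk finitely many times. In $\bar Q$ we have $\chi_*=1$, and
$a\cdot\nu\geq c$ for all active pairs. The vector $\nu$ is independent of $t$,
and
\begin{equation*}
 dx=j\,dx'dt,\qquad
 \nabla v\cdot\nabla w=v_tw_t+\langle\nabla'v,\nabla'w\rangle,
\end{equation*}
with a smooth $j>0$ and a smooth inner product $\langle\cdot,\cdot\rangle$.

For a symmetric matrix $B$ let $B^\circ=B-(\tr B)\,\nu\otimes\nu$, and put
$\Theta=(D^2\bar y)^\circ$. This matrix is determined by
$\Theta X_e=D^2\bar y\,X_e$ and $\tr\Theta=0$. Theorem~\ref{thm:Tangential}
therefore gives
\begin{equation}\label{eq:Known}
 \Theta\in H^1(Q)\quad\text{and}\quad\nabla'\bar u\in L_2(Q).
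\end{equation}

Let $\cH$ be the space of functions in $H^1(Q)$ with zero trace on $\{t=0\}$, and
let
\begin{equation*}
 \cM v(x',t)=\frac1t\int_0^tv(x',\tau)\,d\tau=\int_0^1v(x',\tau t)\,d\tau.
\end{equation*}
By Minkowski's inequality $\cM$ is bounded on $L_2(Q)$ and on $H^1(Q)$. If
$v\in H^1(Q)$, then $v-\cM v\in\cH$, and $\cM v(x',t)$ tends to the trace of $v$
as $t\to0$ for almost every $x'$.

We need two cutoff functions. The first is a smooth $\eta:\bar Q\to[0,1]$ that
equals $1$ near $x_0$, vanishes near the top and the lateral boundary of $Q$, and
satisfies $\eta_t\leq0$. For the second, let $\kappa$ be smooth and
nondecreasing, equal to $0$ near $0$ and to $1$ on $[1,\infty)$, and put
\begin{equation*}
 \omega(t)=\frac t{t+\delta},\qquad
 \omega_\eps(t)=\int_0^t\kappa(\tau/\eps)\,\omega'(\tau)\,d\tau.
\end{equation*}
We always let $\eps\to0$ before $\delta\to0$.

\subsection{The Positive Part of the Control}
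\begin{lemma}\label{lem:Positive}
If $Q$ is sufficiently small, then $\bar u^+\in\cH$.
\end{lemma}
\begin{proof}
Let $z=\cM\bar u(\cdot,\eps)$. By Hardy's inequality, \eqref{eq:Weighted} and
\eqref{eq:Known},
\begin{equation}\label{eq:Slices}
 \frac1\eps\int_{\{t<\eps\}}|\bar u-z|^2dx'dt
 \leq C\int_{\{t<\eps\}}t\,\bar u_t^2\,dx'dt\to0,\qquad
 \eps\|\nabla'z\|_{L_2(Q')}\to0.
\end{equation}
With a mollifier $\varrho_\eps$ on $\R^{d-1}$, put
\begin{equation}\label{eq:Layer}
 v=\eta(\cdot,0)\,(\varrho_\eps*z^+),\qquad
 \gamma_\eps(t)=t\big((1-t/\eps)^+\big)^2,\qquad \phi=v\gamma_\eps.
\end{equation}
Then $|\nabla\phi|\leq C$, and $a\cdot\nabla\phi\geq0$ for the active pairs on
$\p\O$. Since $\mu(\{0<\rho<\eps\})\to0$, it follows from \eqref{eq:KKT} that
$\int_\O\bar u\Delta\phi\,dx\geq-o(1)$. On the other hand, \eqref{eq:Known},
\eqref{eq:Slices} and $\int_0^\eps\gamma_\eps''\,dt=-1$ give
\begin{align*}
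 \int_\O\bar u\Delta\phi\,dx
 &=\int_Q\big[\bar u\,v\,(j\gamma_\eps')_t
 -j\gamma_\eps\langle\nabla'\bar u,\nabla'v\rangle\big]dx'dt\\
 &=-\int_{Q'}(j\eta)(x',0)\,(z^+)^2dx'+o(1).
\end{align*}
Using \eqref{eq:Slices} once more, we conclude that
\begin{equation}\label{eq:ZeroTrace}
 \frac1\eps\int_{\{t<\eps\}}\eta^2(\bar u^+)^2dx'dt\to0.
\end{equation}

Now take $\zeta=\eta^2\omega_\eps/j$ in \eqref{eq:EnergyPlus}. As
$\omega_\eps'\geq0$, we have $(a\cdot\nabla\zeta)^-\leq C$ on $\fB$. Young's
inequality and an integration by parts in $t$ yield
\begin{equation*}
 \int_Q\zeta|\nabla\bar u^+|^2dx\leq C
 +\int_Q(\eta^2\omega_\eps')_t\,(\bar u^+)^2dx'dt.
\end{equation*}
Since $(\eta^2\omega_\eps')_t\leq C(\delta\eps)^{-1}\eta^21_{\{t<\eps\}}$, we
obtain $\eta\nabla\bar u^+\in L_2(Q)$ in the limit. The trace of $\eta\bar u^+$
vanishes by \eqref{eq:ZeroTrace}.
\end{proof}

\subsection{The Control on the Active Set}
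We use the following facts on $H^1$ capacity \cite[Chapters~6 and~9]{AH}, where
q.e. means outside a set of capacity zero. A function in $H^1_{\rm loc}$ has
Lebesgue points q.e., and we identify it with its Lebesgue values. A compactly
supported function in $H^1(Q)$ that vanishes q.e. on $\fA\cap Q$ belongs to
$H^1_0(Q\setminus\fA)$.

A continuous Sobolev function is differentiable in the $L_1$ sense at every
Lebesgue point of its gradient. If it has a maximum at such a point, the gradient
vanishes there. Since $\bar y\in H^3_{\rm loc}(\O)$, it follows that for q.e.
$x\in\fA\cap Q$,
\begin{equation}\label{eq:Touch}
 D^2\bar y(x)\,a=\nabla\psi_a(x)\qquad\text{whenever $(x,a)\in\fB$}.
\end{equation}
Similarly, the trace of $\nabla\bar y$ is in $H^1(Q')$, with derivative
$\Theta\tau$ in a tangential direction $\tau$. Hence for almost every
$x=(x',0)\in\fA$,
\begin{equation}\label{eq:TouchBoundary}
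 \tau\cdot\Theta(x)\,a=\tau\cdot\nabla\psi_a(x)
 \qquad\text{whenever $(x,a)\in\fB$ and $\tau\perp\nu$}.
\end{equation}
Finally, the functions $v_a=a\cdot\nabla\bar y-\psi_a\leq0$ satisfy
\begin{equation}\label{eq:Line}
 \frac{v_a(x',t)-v_a(x',0)}t
 =(a\cdot\nu)\,\cM\Delta\bar y+a\cdot(\cM\Theta)\nu-\p_t\psi_a+O(t).
\end{equation}
This holds on almost every normal line, and also q.e. in $Q$ because
$\cM\Delta\bar y$ and $\cM\Theta$ are in $H^1_{\rm loc}(Q)$. The exceptional sets
do not depend on $a$.

The next lemma is the only place where conditions (i)--(iii) enter. Its idea is
easiest to see for constant bounds. If $Ba=0$ and $\hat Bb=0$, then
$a\cdot(B-\hat B)b=0$, so $B-\hat B$ cannot be a nonzero multiple of
$\nu\otimes\nu$.

\begin{lemma}\label{lem:Graph}
Assume one of {\rm(i)--(iii)}. If $Q$ is sufficiently small, there is a bounded
$Z\in H^1(Q)$ such that $\bar u=Z$ q.e. on $\fA\cap Q$ and
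\begin{equation}\label{eq:Threshold}
 \liminf_{t\to0}\cM(\bar u-Z)(x',t)\geq0
 \qquad\text{for a.e. $x'$ with $(x',0)\in\fA$}.
\end{equation}
\end{lemma}
\begin{proof}
For a symmetric matrix $B$ put
\begin{equation*}
 E(x,B)=\max_{|e|=1}\big|X_e\cdot BX_e+(DX_e\,X_e)\cdot\nabla\bar y(x)\big|.
\end{equation*}
This depends on $B$ only through its tangential block, and $E(x,\Theta(x))$ is
the function $E$ of Theorem~\ref{thm:Tangential}. Let $\cS$ be the set of pairs
$(x,B)$, with $x\in\fA\cap\bar Q$, such that $|\tr B|\leq L$ and
$Ba=\nabla\psi_a(x)$ for some $(x,a)\in\fB$. In case (ii) we also require
$E(x,B)\leq\eps_0$, with a small $\eps_0>0$ chosen below.

Since $a\cdot\nu\geq c$, the conditions $Ba=\nabla\psi_a(x)$ and $E(x,B)\leq1$
imply $|B|\leq C$. We fix $L\geq\|\Delta\bar y\|_{L_\infty}$ so large that they
imply $|\tr B|\leq L$.

We claim that any two elements $(x,B)$ and $(\hat x,\hat B)$ of $\cS$ satisfy
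\begin{equation}\label{eq:Lipschitz}
 |\tr B-\tr\hat B|\leq C\big(|x-\hat x|
 +|\nabla\bar y(x)-\nabla\bar y(\hat x)|+|B^\circ-\hat B^\circ|\big),
\end{equation}
where $\hat B^\circ$ is formed with $\nu(\hat x)$. Let $a$ and $b$ be the
corresponding directions. By symmetry of the matrices,
\begin{equation*}
 a\cdot(B-\hat B)b=b\cdot\nabla\psi_a(x)-a\cdot\nabla\psi_b(\hat x).
\end{equation*}
As $(a\cdot\nu)(b\cdot\nu)\geq c$ in $Q$ and the traces are bounded, this gives
\begin{equation*}
 |\tr B-\tr\hat B|\leq C\big(|x-\hat x|+|B^\circ-\hat B^\circ|
 +|b\cdot\nabla\psi_a(x)-a\cdot\nabla\psi_b(x)|\big).
\end{equation*}
The last term vanishes in case (i), and whenever $a=b$. In case (iii) it is at
most $C|a-b|$, where $a=\nabla\bar y(x)/\psi(x)$ and
$b=\nabla\bar y(\hat x)/\psi(\hat x)$. So \eqref{eq:Lipschitz} holds in these
cases.

In case (ii) with $a\neq b$, it suffices to show that
$|B^\circ-\hat B^\circ|\geq\eps_0$ if $Q$ and $\eps_0$ are small. If this were
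false, compactness would give such a configuration with
\begin{equation*}
 x=\hat x=x_0,\qquad B^\circ=\hat B^\circ,\qquad E(x_0,B)=0.
\end{equation*}
Write $\nabla\bar y(x_0)=\sigma\nu$. At $x_0$ we have $\sigma\,a\cdot\nu=\psi_a$
and $\sigma\,b\cdot\nu=\psi_b$. Hence $g_{ab}(x_0)=0$, and
$\xi=\psi_ba-\psi_ab$ is a tangent vector. Differentiating $X_e\cdot\nu=0$, we see
that $E(x_0,B)=0$ means $B=\sigma D^2\rho$ as bilinear forms on the tangent
space. For every tangent vector $\tau$ we then have $\hat B\tau=B\tau$ and
\begin{equation*}
 \sigma\,\p_\tau g_{ab}
 =\psi_a\p_\tau\psi_b-\psi_b\p_\tau\psi_a+\sigma\,\tau\cdot D^2\rho\,\xi
 =\tau\cdot(\sigma D^2\rho-B)\xi=0.
\end{equation*}
This contradicts (ii), and \eqref{eq:Lipschitz} is proved.

By \eqref{eq:Lipschitz} and Lipschitz extension, there is a bounded Lipschitz
function $G$ with $\tr B=G(x,\nabla\bar y(x),B^\circ)$ on $\cS$. By
\eqref{eq:Known}, $W=G(x,\nabla\bar y,\Theta)$ belongs to $H^1(Q)$. In cases (i)
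and (iii) we take $Z=-W-f$. In case (ii) we take
\begin{equation*}
 Z=-\varphi(E)(W+f)+\big(1-\varphi(E)\big)\bar u,
\end{equation*}
where $\varphi$ is smooth, equal to $1$ near $0$ and to $0$ on
$[\eps_0,\infty)$. Then $Z\in H^1(Q)$ by \eqref{eq:LargeE}. Its trace on
$\{t=0\}$ is again $-W-f$, because $|Z+W+f|\leq CE$. In all cases
\eqref{eq:Touch} shows that $Z=\bar u$ q.e. on $\fA\cap Q$.

For almost every $x=(x',0)\in\fA$, choose $a$ with $(x,a)\in\fB$ and define the
number $w$ by
\begin{equation*}
 (a\cdot\nu)\,w+a\cdot\Theta(x)\nu=\p_t\psi_a(x).
\end{equation*}
By \eqref{eq:TouchBoundary}, the matrix $B=\Theta(x)+w\,\nu\otimes\nu$ satisfies
$Ba=\nabla\psi_a(x)$. We also have $B^\circ=\Theta(x)$ and $E(x,B)=0$. Thus
$(x,B)\in\cS$, and $W(x)=\tr B=w$. The left-hand side of \eqref{eq:Line} is
nonpositive on this normal line. Therefore
$\limsup_{t\to0}\cM\Delta\bar y\leq w$, which is \eqref{eq:Threshold}.
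\end{proof}

We now set $N=\bar u-\bar u^++Z^-$. This function is bounded. By
Lemmas~\ref{lem:Positive} and~\ref{lem:Graph},
\begin{equation}\label{eq:N1}
 N-\bar u\in H^1(Q),\qquad N=0\quad\text{q.e. on $\fA\cap Q$}.
\end{equation}
Furthermore,
\begin{equation}\label{eq:N2}
 \liminf_{t\to0}\cM N(x',t)\geq0\qquad\text{for a.e. $x'\in Q'$}.
\end{equation}
If $(x',0)\in\fA$, this follows from $N\geq\bar u-Z-\bar u^+$ and the two lemmas.
At the other points it follows from $N\geq-\bar u^-$, since $\bar u$ is locally
in $H^1$ with zero trace.

At a point of $\fA\cap Q$ with active direction $a$, the left-hand side of
\eqref{eq:Line} is nonnegative. Subtracting the normal component of
\eqref{eq:Touch}, we find
$\Delta\bar y-\cM\Delta\bar y\leq C(t+|\Theta-\cM\Theta|)$ q.e. on $\fA\cap Q$.
With $g=N+\Delta\bar y\in H^1(Q)$, this and \eqref{eq:N1} give
\begin{equation}\label{eq:N3}
 \cM N\leq R:=C\big(t+|\Theta-\cM\Theta|\big)+|g-\cM g|
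 \qquad\text{q.e. on $\fA\cap Q$}.
\end{equation}
Note that $R\in\cH$, so that $R/t\in L_2(Q)$ by Hardy's inequality.

\subsection{Proof of Theorem~\ref{thm:Main}}
The first assertion is contained in Theorem~\ref{thm:Bounded} and
Lemma~\ref{lem:Interior}. For the second one, by \eqref{eq:Known} and
\eqref{eq:N1}, it remains to show that $\eta N_t\in L_2(Q)$. Let
\begin{equation*}
 z=\cM N,\qquad q=z_t,\qquad D=N-(z-R)^+.
\end{equation*}
By \eqref{eq:N1} and \eqref{eq:N3}, $D$ vanishes q.e. on $\fA\cap Q$. By
\eqref{eq:Known}, $D$ and $\nabla'D$ are in $L_2(Q)$. If $\chi$ denotes the
characteristic function of $\{z>R\}$, then
\begin{equation}\label{eq:Algebra}
 N_t=2q+tq_t,\qquad D=tq+\min(z,R),\qquad D_t=N_t-\chi q+\chi R_t.
\end{equation}

From $q=\int_0^1\tau N_t(x',\tau t)\,d\tau$ and \eqref{eq:Weighted} we obtain
\begin{equation}\label{eq:q}
 \int_Qtq^2\leq\int_QtN_t^2<\infty,\qquad
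 (tq)^2\leq\frac12\int_0^t\tau N_t(x',\tau)^2d\tau.
\end{equation}
Here and below, integrals over $Q$ are taken with respect to $dx'dt$. Define
\begin{equation*}
 \cE=\omega(N_t^2+q^2)+(\omega'D)^2,\qquad
 \Xi=\frac12\,t\omega q^2+\frac12\,\omega'D^2.
\end{equation*}
For fixed $\delta$, the function $\cE$ is integrable by \eqref{eq:q}. We have
$|D|\leq|tq|+z^-+R$, where $z$ is bounded and $R\in\cH$. Hence \eqref{eq:N2} and
\eqref{eq:q} imply
\begin{equation}\label{eq:Xi}
 \Xi(\cdot,t)\to0\quad\text{in $L_1(Q')$ as $t\to0$}.
\end{equation}

Put $m=t\omega'/\omega\in(0,1)$. By \eqref{eq:Algebra},
\begin{equation*}
 \Xi_t=\omega\Big(N_tq-\frac{3-m}2\,q^2\Big)+\omega'DD_t+\frac12\,\omega''D^2,
\end{equation*}
and therefore
\begin{align*}
 N_t(\omega D)_t&=\Xi_t
 +\omega\Big[N_t^2-(1+\chi)N_tq+\Big(\frac{3-m}2+\chi m\Big)q^2\Big]
 -\frac12\,\omega''D^2\\
 &\hspace{40pt}+\chi\big(\omega N_tR_t+\omega'qR-\omega'DR_t\big).
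\end{align*}
The expression in square brackets is at least $N_t^2-N_tq+q^2$ if $\chi=0$, and
at least $N_t^2-2N_tq+\frac32q^2$ if $\chi=1$. In both cases it is at least
$\frac15(N_t^2+q^2)$. Since $-\frac12\omega''\geq(\omega')^2$ and
$\omega'\leq\omega/t$, we conclude that
\begin{equation}\label{eq:Coercive}
 N_t(\omega D)_t\geq\Xi_t+\frac1{10}\,\cE-C\big(R_t^2+(R/t)^2\big).
\end{equation}

The function $\phi=\eta^2\omega_\eps D/j$ belongs to $H^1_0(Q\setminus\fA)$ and
has compact support in $Q$. Thus \eqref{eq:WeakKKT} gives
$\int_\O(\nabla\bar u\cdot\nabla\phi+F\phi)\,dx=0$, that is,
\begin{equation*}
 \int_Q\eta^2\bar u_t(\omega_\eps D)_t
 =-\int_Q\omega_\eps\Big[j\Big(\frac{\eta^2}j\Big)_t\bar u_tD
 +j\Big\langle\nabla'\bar u,\nabla'\frac{\eta^2D}j\Big\rangle+\eta^2FD\Big].
\end{equation*}
Let $I_\delta=\int_Q\eta^2\cE$. Since $\bar u_t-N_t\in L_2(Q)$ and
$|(\omega_\eps D)_t|\leq C(\cE^{1/2}+|R_t|)$, it follows that
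\begin{equation}\label{eq:Tested}
 \int_Q\eta^2N_t(\omega_\eps D)_t\leq C\big(I_\delta^{1/2}+1\big).
\end{equation}

With $\kappa_\eps(t)=\kappa(t/\eps)$ we can write
\begin{equation*}
 N_t(\omega_\eps D)_t=\kappa_\eps N_t(\omega D)_t
 +(\omega_\eps-\kappa_\eps\omega)N_tD_t.
\end{equation*}
The last term is dominated by $\omega|N_tD_t|\in L_1(Q)$ and tends to $0$ as
$\eps\to0$. Because $\Xi\geq0$ and $\eta_t\leq0$, we also have, by \eqref{eq:Xi},
\begin{equation*}
 \int_Q\eta^2\kappa_\eps\Xi_t\geq-\frac C\eps\int_{\{t<\eps\}}\Xi\longrightarrow0.
\end{equation*}
Hence \eqref{eq:Coercive} and \eqref{eq:Tested} yield
$I_\delta\leq C(I_\delta^{1/2}+1)$, with $C$ independent of $\delta$. Letting
$\delta\to0$, we obtain $\eta N_t\in L_2(Q)$. \qed

\medskip
In one dimension the multiplier can have point masses at the endpoints
\cite{BSW2}. Their counterpart is a bounded surface density.

\begin{corollary}\label{cor:Multiplier}
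In cases {\rm(i)--(iii)}, every measure $\mu$ in \eqref{eq:KKT} satisfies
\begin{equation*}
 \int_{\fB\cap(\p\O\times A)}v(x)\,a\cdot\nu(x)\,d\mu=-\int_{\p\O}\bar u\,v\,dS
 \qquad\forall\,v\in C(\p\O).
\end{equation*}
In particular, the projection onto $\p\O$ of this part of $\mu$ has a bounded
density.
\end{corollary}
\begin{proof}
For smooth $v$, extended constantly along normals, take
$\phi=v\,\gamma_\eps(\rho)$ in \eqref{eq:KKT}, with $\gamma_\eps$ from
\eqref{eq:Layer}, and let $\eps\to0$. The last assertion follows from
Theorem~\ref{thm:Bounded} and \eqref{eq:Oblique}, since $a\cdot\nu$ has the sign
of $\p_\nu\bar y(x)$ for every direction $a$ that is active at $x\in\p\O$.
\end{proof}

\section{Two Examples}\label{sec:Examples}
In both examples $d=3$ and $\beta=1$.

\subsection{A Discontinuous Optimal Control}
We show that, even for the constraint $\p_3y\leq1$, the bound
$\bar u\in L_\infty(\O)$ cannot be improved to $\bar u\in C(\bar\O)$. Let
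$\O\subset\{x_3>0\}$ be a smooth bounded domain that coincides with the half
space in $\{|x|<2\}$. Write $r=|x|$, $x'=(x_1,x_2)$ and $\tau=x_3/r$.

For a small $\tau_0>0$, let $g=0$ on $[\tau_0,1]$ and let
\begin{equation*}
 \big((1-\tau^2)g'\big)'+2g=1\quad\text{on $(0,\tau_0)$},\qquad
 g(\tau_0)=g'(\tau_0)=0.
\end{equation*}
Then $v=rg(\tau)$ is nonnegative and $\Delta v=r^{-1}1_{\{\tau<\tau_0\}}$. The
function $Y=\int_0^{x_3}v(x',t)\,dt$ is homogeneous of degree two. It is a
multiple of $|x'|^2$ in the cone $\{\tau>\tau_0\}$, and it has bounded second
derivatives. Put
\begin{equation*}
 w={\rm artanh}\min(\tau,\tau_0),\qquad k=(1-\tau_0^2)^{-1/2},\qquad
 m=k|x'|^{-1}1_{\{\tau>\tau_0\}}.
\end{equation*}
From $\p_3\tau=(1-\tau^2)/r$ we get
\begin{equation*}
 \Delta Y=g'(0)+w\quad\text{and}\quad
 \Delta w=-r^{-2}\delta_0(\tau-\tau_0)=-\p_3m,
\end{equation*}
where $\delta_0$ is the Dirac measure.

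Let $\chi(r)$ be a smooth nonincreasing cutoff function, equal to $1$ for
$r\leq\frac12$ and to $0$ for $r\geq1$. Let $\eta(x_3)\geq0$ be smooth, equal to
$1$ near $0$ and to $0$ for $x_3\geq\tau_0/2$. Choose $\eps>0$ so that
$\eps Y\leq x_3$ for $r\leq1$, and define
\begin{equation*}
 \bar y=\chi\,(x_3-\eps Y),\qquad
 \bar u=\eps\chi\,(\eta w-k\eta'|x'|),\qquad \mu=\eps\eta m.
\end{equation*}
Then $\p_3\bar y\leq1$, with equality on the support of the nonnegative function
$\mu\in L_1(\O)$, and $\bar u\in H^1_0(\O)$. The function
$f=-\Delta\bar y-\bar u$ is constant near the origin and Lipschitz in $\O$. In
$F=\Delta\bar u+\p_3\mu$ the singular terms on the surface of the cone and on its
axis cancel, so that $F\in L_\infty(\O)$.

With $y_d=\bar y-F$ we have $\ell(\phi)=-\int_\O\mu\,\p_3\phi\,dx$ for all
Lipschitz $\phi\in V$, and \eqref{eq:VI} follows from Lemma~\ref{lem:Density}.
Near the origin the optimal control equals $\eps w$, which is homogeneous of
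degree zero and not constant.

\subsection{Bounds with Unbounded Second Derivatives}\label{subsec:Rough}
The question in \cite{BSW2} was formulated for $\bm\Psi\in[H^2(\O)]^d$. In three
dimensions this is not sufficient. Let $\O$ be the unit ball, $x''=(x_2,x_3)$ and
$\Sigma=[-\frac12,\frac12]\times\{(0,0)\}$. Let
$g\in C_c^\infty(-\frac12,\frac12)$ be nonnegative and not identically zero. Let
$G(x'')$ be smooth away from $0$, compactly supported in $\{|x''|<\frac12\}$, and
equal near $0$ to the biharmonic fundamental solution
$|x''|^2\ln|x''|/(8\pi)$.

Choose $y_0\in C_c^\infty(\O)$ with $\p_1y_0=1$ on $\Sigma$, and a smooth
$\chi\geq0$ that vanishes exactly on $\Sigma$ and equals $1$ near $\p\O$. Put
\begin{equation*}
 \bar y=g'(x_1)G(x'')+y_0,\qquad \bm\Psi=(\p_1\bar y+L\chi,\,L,\,L).
\end{equation*}
For a large constant $L$ we have $\bar y\in K$. Moreover $\bm\Psi$ is positive,
constant near $\p\O$, and in $W^{2,p}$ for all $p<\infty$.

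We have $\Delta^2\bar y=g'(x_1)\delta_0(x'')+w$ with $w\in L_2(\O)$. For $f=0$ and
$y_d=\bar y+w$ it follows that $\ell(\phi)=\int g'(x_1)\phi(x_1,0,0)\,dx_1$ on
$V$. If $y\in K$, the continuous function $y-\bar y$ is nonincreasing along
$\Sigma$, and so \eqref{eq:VI} holds. But $\bar y\notin H^3(\O)$, because
$|D^3G|$ is comparable to $|x''|^{-1}$ near $0$.

\section{Concluding Remarks}\label{sec:Conclusions}
The $H^3$ regularity found in \cite{BSW2} persists on smooth domains in higher
dimensions under the hypotheses of Theorem~\ref{thm:Main}, although the reduction
to a scalar obstacle problem is no longer available. In the language of
\cite[Section~5]{BSW2}, the solution $\nabla\bar y$ of the obstacle problem for
the vector Laplacian belongs to $[H^2(\O)]^d$. No compatibility between $f$, the
bounds and the curvature of $\p\O$ is required.

Three questions are not settled here. The first concerns variable bounds that
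satisfy none of (i)--(iii). For them we have proved
Theorem~\ref{thm:Bounded}, Lemma~\ref{lem:Interior} and
Theorem~\ref{thm:Tangential}, but we do not know whether the normal derivative of
$\bar u$ is square integrable. The second concerns convex domains with nonsmooth
boundary, and source terms that are only in $H^1(\O)$. The third is the finite
element analysis when the active set reaches the boundary.
Theorem~\ref{thm:Main} and Corollary~\ref{cor:Multiplier} provide the regularity
of the state and of the boundary multiplier. The one dimensional analysis also
uses an $L_2$ density for the multiplier inside the domain, which our results do
not provide.

\begin{thebibliography}{99}
\bibitem{AH} D.R. Adams and L.I. Hedberg.
\emph{Function Spaces and Potential Theory}. Springer, Berlin, 1996.

\bibitem{BSW1} S.C. Brenner, L.-Y. Sung, and W. Wollner.
Finite element methods for one dimensional elliptic distributed optimal control
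problems with pointwise constraints on the derivative of the state.
arXiv:2001.10933, 2020.

\bibitem{BSW2} S.C. Brenner, L.-Y. Sung, and W. Wollner.
A one dimensional elliptic distributed optimal control problem with pointwise
derivative constraints. arXiv:2003.08504, 2020.

\bibitem{BSi} H. Brezis and M. Sibony.
\'Equivalence de deux in\'equations variationnelles et applications.
\emph{Arch. Rational Mech. Anal.}, 41:254--265, 1971.

\bibitem{BS} H. Brezis and G. Stampacchia.
Sur la r\'egularit\'e de la solution d'in\'equations elliptiques.
\emph{Bull. Soc. Math. France}, 96:153--180, 1968.

\bibitem{CF} E. Casas and L.A. Fern\'andez.
Optimal control of semilinear elliptic equations with pointwise constraints on
the gradient of the state. \emph{Appl. Math. Optim.}, 27:35--56, 1993.

\bibitem{CMV} E. Casas, M. Mateos, and B. Vexler.
New regularity results and improved error estimates for optimal control problems
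with state constraints. \emph{ESAIM Control Optim. Calc. Var.}, 20:803--822, 2014.

\bibitem{CDS} D.-C. Chang, G. Dafni, and E.M. Stein.
Hardy spaces, BMO, and boundary value problems for the Laplacian on a smooth
domain in $\R^N$. \emph{Trans. Amer. Math. Soc.}, 351:1605--1661, 1999.

\bibitem{DGH} K. Deckelnick, A. G\"unther, and M. Hinze.
Finite element approximation of elliptic control problems with constraints on the
gradient. \emph{Numer. Math.}, 111:335--350, 2009.

\bibitem{Frehse} J. Frehse.
Zum Differenzierbarkeitsproblem bei Variationsungleichungen h\"oherer Ordnung.
\emph{Abh. Math. Sem. Univ. Hamburg}, 36:140--149, 1971.

\bibitem{GH} A. G\"unther and M. Hinze.
Elliptic control problems with gradient constraints -- variational discrete
versus piecewise constant controls. \emph{Comput. Optim. Appl.}, 49:549--566, 2011.

\bibitem{GS} B. Gustafsson and M. Sakai.
Properties of some balayage operators, with applications to quadrature domains
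and moving boundary problems. \emph{Nonlinear Anal.}, 22:1221--1245, 1994.

\bibitem{KS} D. Kinderlehrer and G. Stampacchia.
\emph{An Introduction to Variational Inequalities and Their Applications}.
Academic Press, New York, 1980.

\bibitem{OW} C. Ortner and W. Wollner.
A priori error estimates for optimal control problems with pointwise constraints
on the gradient of the state. \emph{Numer. Math.}, 118:587--600, 2011.

\bibitem{Wollner} W. Wollner.
Optimal control of elliptic equations with pointwise constraints on the gradient
of the state in nonsmooth polygonal domains.
\emph{SIAM J. Control Optim.}, 50:2117--2129, 2012.
\end{thebibliography}
\end{document}
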